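\documentclass[11pt,oneside]{amsart}

\usepackage{amssymb,hyperref}
\usepackage[scale=0.7]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Deterministic Linear-Time $S$-Convex Optimization]{Clarkson's Algorithm without Randomness: {\small Deterministic Linear-Time $S$-Convex Optimization and the net game}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Clarkson's sampling algorithm solves a convex program with $m$ constraints in fixed dimension by an expected number $O(m)$ of operations on subsystems of bounded size. De Loera, La Haye, Oliveros and Rold\'an-Pensado extended it to variables ranging over a set $S\subseteq\R^d$ with finite Helly number $h$. The known deterministic linear-time algorithms need further structure, such as bounded VC-dimension, which general convex constraints lack. For general constraints, Chan obtained a deterministic bound of $O(m\log m)$ in the case of two continuous variables.

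We show that randomness is not needed. For fixed $d$ and $h$, every $S$-convex program can be solved deterministically with $O(m)$ oracle calls on subsystems of at most $h$ constraints and $O(m)$ further arithmetic operations. This is optimal. If only calls are counted, the dependence on $d$ and $h$ is polynomial: $O(mh^2\log(dh))$ calls on subsystems of size $O(dh^4)$ suffice. The method also applies when the oracle is inexact, or returns an arbitrary feasible point.

These results come from a game in which points are assigned to constraints before they are revealed, and the points assigned to each constraint must form a net for halfspaces. We win this game in a linear number of rounds. A single step of the strategy gives a version of the scenario approach that has no probability of failure.
\end{abstract}

\maketitle

\section{Introduction}

Many optimization problems have few variables and a very large number of convex constraints. Examples include scenario programs for chance-constrained optimization \cite{CC}, smallest enclosing shapes \cite{MSW}, and mesh smoothing \cite{ABE,Epp}. A handful of constraints can often be treated directly, and the difficulty is to pass from a handful to all of them. Clarkson \cite{Cla95} did this by random sampling, with an expected linear number of operations in fixed dimension. His method extends to LP-type problems \cite{Ame,MSW} and to violator spaces \cite{GMRS}. De Loera, La Haye, Oliveros and Rold\'an-Pensado \cite{DLOR} applied it to \emph{$S$-convex programs}, whose variables are restricted to a closed set $S\subseteq\R^d$ with finite Helly number.

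Deterministic linear time is known for special constraints. Megiddo \cite{Meg} achieved it for linear programs. Chazelle and Matou\v{s}ek \cite{CM} derandomized Clarkson's algorithm under an extra assumption which forces the sets of violated constraints to have bounded VC-dimension; see also \cite{Chan18}. For arbitrary convex constraints in the plane, Chan \cite{Chan98} gave an algorithm with $O(m\log m)$ primitive operations, or $O(m\log m/\log\log m)$ if a feasible point is supplied. We know of no published near-linear deterministic bound for arbitrary convex constraints in three or more variables, or with integer variables.

\noindent The paper makes two contributions.

\subsection*{Deterministic convex mixed-integer optimization and beyond}

We obtain a deterministic linear bound in every fixed dimension, with no assumption on the constraints other than convexity. \emph{Operations} are arithmetic operations and comparisons, at unit cost. Ties in the objective $c^Tx$ are broken by the order $\prec$ that compares the vectors $(c^Tx,x_1,\dots,x_d)$ lexicographically. To \emph{solve} a problem is to find its $\prec$-least feasible point or to report infeasibility.

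\begin{coro}\label{cor:mip}
Fix $0\le k\le d$. Let $K\subset\R^d$ be compact and convex, and let $f_1,\dots,f_m\colon\R^d\to\R$ be convex. The problem
\begin{align*}
\min\quad & c^Tx\\
\text{subject to}\quad & f_i(x)\le 0,\quad i=1,\dots,m,\\
& x\in K\cap(\Z^{d-k}\times\R^k)
\end{align*}
can be solved deterministically by solving $O(m)$ subproblems, each keeping at most $2^{d-k}(k+1)$ of the constraints $f_i\le0$, and performing $O(m)$ further operations.
\end{coro}

This improves on \cite{Chan98} already for $d=k=2$. The only property of the mixed-integer lattice that we use is the following one.

\begin{definition}
The \emph{Helly number} $h(S)$ of $S\subseteq\R^d$ is the least $h$ with this property: if every $h$ or fewer members of a finite family of convex sets have a common point in $S$, then the whole family has one.
\end{definition}

One has $h(\Z^{d-k}\times\R^k)=2^{d-k}(k+1)$ \cite{AW,Doi,Hof}, and $h(S\cap K)\le h(S)$ for convex $K$. From now on $h\geq 2$ is a known integer with $h(S)\le h$, and $C_1,\dots,C_m\subseteq\R^d$ are convex sets. For $B\subseteq[m]$ put $S_B=S\cap\bigcap_{i\in B}C_i$. An \emph{optimization oracle of size $r$} receives a set $B$ with $|B|\le r$, and either reports that $S_B$ is empty or returns the $\prec$-least point of $S_B$. We assume that this point exists, as it does when $S$ is compact and the $C_i$ are closed. The oracle is our only access to $S$ and to the $C_i$. In statements for fixed $d$, constants may depend on $d$, including those in exponents.

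\begin{theorem}\label{thm:opt}
The $S$-convex program
\begin{align*}
\min\quad & c^Tx\\
\text{subject to}\quad & x\in C_i,\quad i=1,\dots,m,\\
& x\in S
\end{align*}
can be solved by deterministic algorithms with the following worst-case bounds.
\begin{enumerate}
\item For fixed $d$: $O(mh^2\log h)$ calls to an optimization oracle of size $h^{O(1)}$, and $h^{O(1)}m$ further operations.
\item For all $d$ and $h$, with absolute constants: $O(mh^2\log(dh))$ calls to an optimization oracle of size $O(dh^4)$. Here the computation between calls is not counted.
\end{enumerate}
If both $d$ and $h$ are fixed, $O(m)$ calls to an oracle of size $h$ and $O(m)$ further operations suffice.
\end{theorem}

For comparison, the randomized bound of \cite{DLOR} is an expected $O(hm+h^{O(h)})$ calls on subsystems of size $O(h)$.

The analysis of Clarkson's algorithm relies on exact optima of the subsystems. Ours needs much less. A \emph{witness oracle of size $r$} receives $B$ with $|B|\le r$, and either reports that $S_B$ is empty or returns \emph{any} point of $S_B$, possibly chosen by an adversary. Theorem~\ref{thm:opt} is a consequence of the following algorithmic form of Helly's theorem.

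\begin{theorem}\label{thm:helly}
Given a witness oracle, a deterministic algorithm finds, within the bounds of either part (1) or part (2) of Theorem~\ref{thm:opt}, one of the following:
\begin{itemize}
\item a queried set $B$ with $S_B=\emptyset$;
\item a polytope $\Pi\subseteq C_1\cap\dots\cap C_m$ with $\Pi\cap S\ne\emptyset$.
\end{itemize}
In part (1), $\Pi$ is described by $h^{O(1)}$ linear inequalities.
\end{theorem}

For a mixed-integer lattice and rational witnesses, a point of $\Pi\cap S$ is then found by one run of Lenstra's algorithm \cite{Len}. Section~\ref{sec:alg} gives consequences for inexact solvers and for quasiconvex programs.

\subsection*{The net game and scenarios without sampling}

The usual derandomization replaces the random sample by a small $\epsilon$-net of the constraints. For general convex sets there is no such net.

\begin{example}
Choose distinct points $p_J$ on a circle, one for each $J\subseteq[m]$, and put $C_i=\conv\{p_J:i\in J\}$. Then $p_J$ satisfies the constraints in $J$ and violates all the others. So no subfamily of constraints represents the rest.
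\end{example}

We build nets of the \emph{answers of the oracle} instead. These are points of $\R^d$, and halfspaces have bounded VC-dimension however complicated the $C_i$ may be. The obstacle is that we must choose the constraints that a point will satisfy before we see the point.

A \emph{halfspace} is a set $\{p:\langle u,\hat p\rangle\ge0\}$, where $u\in\R^{d+1}$ and $\hat p=(p,1)$. This includes $\emptyset$ and $\R^d$. A \emph{measure} is a finitely supported probability measure on $\R^d$, given as a list of weighted atoms.

\begin{definition}
The \emph{net game} is played on a set $I$ of $n$ indices for $M$ rounds. In round $j$ the player names a \emph{batch} $B_j\subseteq I$, and the opponent replies with a measure $\mu_j$. Let $\bar\mu=\frac1M\sum_j\mu_j$. The \emph{regret} of $i\in I$ is
\[
\rho(i)=\max_{U\text{ halfspace}}\Bigl(\bar\mu(U)-\max_{j:\,i\in B_j}\mu_j(U)\Bigr)\in[0,1],
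\]
where a maximum over no rounds is $0$.
\end{definition}

Suppose each reply is a single point $p_j$. Then $\rho(i)\le\alpha$ says that every halfspace containing more than $\alpha M$ of the points contains some $p_j$ with $i\in B_j$. We allow measures as replies so that strategies can be composed.

\begin{example}
No schedule fixed in advance keeps all regrets small, even on the line. If the batches have size at most $r$, some index $i$ is named in at most $rM/n$ rounds. The opponent replies $0$ in those rounds and $1$ in all others, and $\rho(i)\ge1-r/n$. Independent random batches of bounded size need $\Omega(n\log n)$ rounds just to name every index.
\end{example}

\begin{theorem}\label{thm:game}
Let $0<\alpha\le1$. The player has deterministic strategies that keep every regret at most $\alpha$, against every opponent, with the following bounds.
\begin{enumerate}
\item For fixed $d$: $O(n\alpha^{-2}\log(2/\alpha))$ rounds, batches of size $(2/\alpha)^{O(1)}$, and $(2/\alpha)^{O(1)}\sigma n$ operations if each reply has at most $\sigma$ atoms.
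\item For all $d$, with absolute constants: $O(n\alpha^{-2}\log(2d/\alpha))$ rounds and batches of size $O(d\alpha^{-4})$.
\end{enumerate}
\end{theorem}

The first step of the strategy is not adaptive, and it has a consequence for chance constraints.

\begin{theorem}\label{thm:scenario}
For all $m,d,h$ and $0<\epsilon<1$ there is a family $\mathcal B$ of at most $8m$ subsets of $[m]$, each of size $O(d\max\{h,1/\epsilon\}^4)$, with the following property. Let $S\subseteq\R^d$ have $h(S)\le h$, and let $C_1,\dots,C_m$ be convex. If $S_B\neq\emptyset$ for every $B\in\mathcal B$, then some point of $S$ lies in at least $(1-\epsilon)m$ of the sets $C_i$.
\end{theorem}

Consider $m$ equally likely scenarios, and intersect each $C_i$ with $\{c^Tx\le t\}$. If all the scenario programs indexed by $\mathcal B$ have solutions of cost at most $t$, then so does the chance-constrained program with tolerance $\epsilon$. The corresponding comparison for a random sample \cite{CC,DLOR} holds only with high probability.

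\section{A Linear Strategy for the Net Game}\label{sec:game}

Call two measures \emph{$\eta$-close} if they differ by at most $\eta$ on every halfspace. The regret in a stretch of consecutive rounds is computed from those rounds alone. We begin with three rules for combining strategies.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item Enlarging batches does not increase any regret. Hence two strategies of equal length can be played together, by naming the union of their batches and passing each reply to both.
\item If a play is divided into phases of equal length, the regret of an index is at most the average of its regrets in the phases.
\item Let a play be divided into $M'$ blocks of equal length, and consider a second play of $M'$ rounds, with batches $B'_k$, replies $\nu_k$ and regrets $\rho'$. Suppose that each index of $B'_k$ has regret at most $\gamma$ in block $k$, and that $\nu_k$ is $\eta$-close to the average reply $\bar\mu_k$ in block $k$. Then $\rho(i)\le\rho'(i)+\gamma+2\eta$ for every $i$.
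\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is immediate. Fix $i$ and $U$, and put $g=\max_{j:\,i\in B_j}\mu_j(U)$. The average of $\mu_j(U)$ over any stretch of rounds is at most $g$ plus the regret of $i$ in that stretch. Averaging over the phases gives (2). For (3),
\[
\bar\mu(U)\le\eta+\frac1{M'}\sum_k\nu_k(U)\le\eta+\rho'(i)+\max_{k:\,i\in B'_k}\nu_k(U),
\]
and $\nu_k(U)\le\eta+\bar\mu_k(U)\le\eta+\gamma+g$ whenever $i\in B'_k$.
\end{proof}

The next lemma is needed only for the running time. It is a form of the cutting lemma \cite{Cla87}, and we include a proof that allows degenerate positions. We use the following result of \cite{CM,Mat}. Suppose that the traces of a family of ranges on any $k$ elements can be listed in $k^{O(1)}$ time. Then, given $s$ elements and $0<\eta\le1/2$, one can deterministically compute in $\eta^{-O(1)}s$ time a subset of size $\eta^{-O(1)}$ that meets every range containing more than $\eta s$ of the elements.

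\begin{lemma}\label{lem:partition}
Fix $d$. Let $\mu$ be a measure with $s$ atoms, and let $0<\eta\le1/2$. In $\eta^{-O(1)}s$ operations one can divide the atoms into $\eta^{-O(1)}$ classes so that, for every halfspace $U$, the classes with atoms both inside and outside $U$ have total mass at most $\eta$. In particular, moving the mass of each class to one of its atoms gives an $\eta$-close measure with $\eta^{-O(1)}$ atoms.
\end{lemma}

\begin{proof}
Take as ranges the sets $W'\cap W''$, where $W'$ and $W''$ are unions of at most $d+1$ complements of halfspaces. Their traces can be listed in polynomial time. Replace an atom of mass $y$ by $\lceil sy\rceil$ copies, giving at most $2s$ elements, and apply the cited result with $\eta/2$. We obtain a set $N$ of $\eta^{-O(1)}$ atoms that meets every range of mass greater than $\eta$.

Let $N'\subset\R^{d+1}$ consist of the vectors $\hat p$ for $p\in N$ and the standard basis. The hyperplanes orthogonal to the vectors of $N'$ cut $\R^{d+1}$ into pointed closed cones. For each $d$ linearly independent vectors of $N'$, choose two opposite nonzero vectors orthogonal to them, and let $V$ be the set of all vectors chosen. Every extreme ray of every cone is spanned by a member of $V$, and $|V|=\eta^{-O(1)}$. Classify the atoms $p$ by the signs of $\langle v,\hat p\rangle$ for $v\in V$. There are $O(|V|^d)$ classes, and they are found within the stated time.

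Let $U$ be defined by $u\ne0$. By Carath\'eodory's theorem, $u$ is a combination, with positive coefficients, of at most $d+1$ vectors $v_1,\dots,v_k\in V$ that lie in one cone. Let $W$ be the set of points $p$ for which the numbers $\langle v_1,\hat p\rangle,\dots,\langle v_k,\hat p\rangle$ include both a positive and a negative one. This is a range. It misses $N$, since no vector of $N'$ takes both signs on a cone, and so $\mu(W)\le\eta$. Each class lies inside $W$ or outside $W$. On a class outside $W$, the sign of $\langle u,\hat p\rangle$ is constant.
\end{proof}

We now show that a fixed schedule serves most of the indices. The proof uses three standard facts.

\begin{itemize}
\item For every square $M$ there is an explicit $8$-regular multigraph on $M$ vertices whose normalized adjacency matrix has norm at most $5\sqrt2/8<1$ on vectors of mean zero \cite{GG}, \cite[Section 8]{HLW}.
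\item If $s\ge\ell$, then $s$ real polynomials of degree at most $2$ in $\ell$ variables have at most $(16es/\ell)^\ell$ sign patterns in $\{-,0,+\}^s$ \cite{War,GJ}.
\item A finite range space of VC-dimension at most $v$ has an \emph{$\eta$-approximation} of any size at least $c_0v/\eta^2$, where $c_0$ is absolute \cite{Tal,LLS}. This is a multiset on which the density of every range differs by at most $\eta$ from its density in the ground set.
\end{itemize}

\begin{lemma}\label{lem:step}
Let $0<\beta\le1/2$, let $M\ge2n$ be a power of $4$, and let $w$ be a positive weight function on $I$. There is a schedule of $M$ batches of size at most $r(\beta)$, fixed in advance, after which the player can find a set $X\subseteq I$ with
\[
w(X)\le\tfrac\beta4\,w(I),\qquad \rho(i)\le\beta\quad\text{for all } i\notin X.
\]
This holds in two versions.
\begin{enumerate}
\item For fixed $d$, with $r(\beta)=\beta^{-O(1)}$ and $\beta^{-O(1)}\sigma M$ operations, if each reply has at most $\sigma$ atoms.
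\item For all $d$, with $r(\beta)=O(d\beta^{-4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat $M$ unweighted indices and to obtain $|X|\le\beta M/8$. Indeed, give each $i\in I$ a number $\lceil Mw(i)/(2w(I))\rceil$ of copies. There are at most $M/2+n\le M$ copies, and we pad them to $M$ with dummies. Name an index whenever one of its copies is named, and declare it exceptional if all its copies are. The exceptional weight is then at most $(\beta M/8)\cdot2w(I)/M$. So assume that $I=[M]$.

\emph{Version (1).} Let $t=\beta^{-O(1)}$ bound the number of classes in Lemma~\ref{lem:partition} for $\eta=\beta/2$. A power of the $8$-regular multigraph above has degree $\beta^{-O(1)}$ and norm $\lambda$ on vectors of mean zero, with $\lambda^2\le\beta^3/(32t)$. Let $B_j$ be the set of neighbors of $j$ in this power.

After the play, apply Lemma~\ref{lem:partition} to $\bar\mu$. Let $y_j\in\R^t$ list the masses that $\mu_j$ gives to the classes, and let $\bar y$ be the mean of the $y_j$. Let $y'_i$ be the mean of $y_j$ over the neighbors $j$ of $i$, counted with multiplicity. The spectral bound, applied to each coordinate, gives
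\[
\frac1M\sum_i\|y'_i-\bar y\|_2^2\le\frac{\lambda^2}M\sum_j\|y_j-\bar y\|_2^2\le\lambda^2 .
\]
Put $X=\{i:\|y'_i-\bar y\|_1>\beta/2\}$. By the Cauchy--Schwarz inequality, $|X|/M\le4t\lambda^2/\beta^2\le\beta/8$.

Let $i\notin X$, let $U$ be a halfspace, and let $U^-$ be the union of the classes contained in $U$. The mean of $\mu_j(U^-)$ over the neighbors $j$ of $i$ is at least $\bar\mu(U^-)-\beta/2\ge\bar\mu(U)-\beta$. Hence $\rho(i)\le\beta$. All of this takes $\beta^{-O(1)}\sigma M$ operations.

\emph{Version (2).} On the ground set $[M]\times[M]$ consider the ranges
\[
\{(i,j):p_j\in U_i\},
\]
where $p_1,\dots,p_M$ are arbitrary points and $U_1,\dots,U_M$ are arbitrary halfspaces. Membership of a pair is decided by the sign of a quadratic polynomial in $\ell=(2d+1)M$ variables. A shattered set of size $s\ge\ell$ therefore satisfies $2^s\le(16es/\ell)^\ell$, which forces $s<9\ell$. So the VC-dimension is $O(dM)$.

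Put $\eta=\beta^2/32$, and fix an $\eta$-approximation $E$ of size $DM$, where $D=O(d/\eta^2)$. It depends only on $M,d,\beta$ and can be found by exhaustive search. Drawing each $p_j$ from $\mu_j$ and taking expectations, we get, for all measures $\mu_j$ and halfspaces $U_i$,
\begin{equation}\label{eq:design}
\frac1M\sum_i\bar\mu(U_i)\le\eta+\frac1{|E|}\sum_{(i,j)\in E}\mu_j(U_i).
\end{equation}
All sets $J\times[M]$ and $[M]\times J$ are ranges. Every $g\colon[M]\to[0,1]$ is an average of indicator functions, so
\begin{equation}\label{eq:marginal}
\frac1{|E|}\sum_{(i,j)\in E}g(i)\le\eta+\frac1M\sum_ig(i).
\end{equation}

Let $J$ be the set of rounds $j$ that occur in more than $2D$ pairs $(i,j)\in E$. The fraction of $E$ lying in $[M]\times J$ is at least $2|J|/M$ and at most $|J|/M+\eta$. It is therefore at most $2\eta$. Put $B_j=\emptyset$ for $j\in J$, and $B_j=\{i:(i,j)\in E\}$ otherwise. These batches have size at most $2D=O(d\beta^{-4})$.

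After the play let $X=\{i:\rho(i)>\beta\}$. For $i\in X$, let $U_i$ attain the regret and put $g(i)=\bar\mu(U_i)-\beta$. For $i\notin X$, put $U_i=\emptyset$ and $g(i)=0$. Then $g$ takes values in $[0,1]$, and $\mu_j(U_i)\le g(i)$ for all $(i,j)\in E$ with $j\notin J$. By \eqref{eq:design} and \eqref{eq:marginal},
\[
\frac{\beta|X|}M+\frac1M\sum_ig(i)=\frac1M\sum_i\bar\mu(U_i)\le3\eta+\frac1{|E|}\sum_{(i,j)\in E}g(i)\le4\eta+\frac1M\sum_ig(i).
\]
Thus $|X|\le4\eta M/\beta=\beta M/8$.
\end{proof}

Reweighting shrinks the exceptional set. It is essential below that the batch size does not grow when we do this.

\begin{lemma}\label{lem:weights}
Let $0<\beta,\epsilon\le1/2$, and let $M\ge16n\beta^{-1}\log_2(1/\epsilon)$ be a power of $4$. There is a strategy with $M$ rounds and batches of size at most $r(\beta)$ that finds a set $Y$ with $|Y|\le\epsilon n$ and $\rho(i)\le2\beta$ for all $i\notin Y$. In version (1) it uses $\beta^{-O(1)}\sigma M$ operations.

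In particular, if $M\ge16n^2/\beta$ is a power of $4$, every regret can be kept at most $2\beta$.
\end{lemma}

\begin{proof}
Let $T$ be the least power of $4$ with $T\ge2\beta^{-1}\log_2(1/\epsilon)$. Then $M/T\ge2n$. Start with unit weights and play $T$ phases of length $M/T$, using Lemma~\ref{lem:step} in each. After each phase, double the weights of its exceptional indices. The final total weight is at most $n(1+\beta/4)^T\le n2^{\beta T/2}$.

Let $Y$ be the set of indices that were doubled more than $\beta T$ times. Then $|Y|\le n2^{-\beta T/2}\le\epsilon n$. Every other index has regret at most $\beta$ in all but $\beta T$ phases, so its regret is at most $2\beta$ by Lemma~\ref{lem:rules}(2). For the last statement take $\epsilon=1/(2n)$, and note that $\log_2(2n)\le n$.
\end{proof}

With $\epsilon=1/(2n)$, Lemma~\ref{lem:weights} already wins the game in $O(n\log n)$ rounds for fixed $\beta$. To remove the logarithm we keep $\epsilon$ independent of $n$ and treat the exceptional indices recursively, alongside the others. Done directly, this would make the batches grow with the depth of the recursion. We therefore run the recursive strategy on a slower clock, and serve each of its batches by a block of rounds with small batches.

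\begin{proof}[Proof of Theorem~\ref{thm:game}]
Fix one version of Lemma~\ref{lem:step}. Choose $A\ge2$ and $a\ge1$ with $r(\beta)\le(A/\beta)^a$ for all $\beta\le1/2$. In version (2) we may take $a=4$ and $A=O(d)$.

In version (1), $A$ and $a$ depend on $d$, and we take them large enough for two further bounds, bookkeeping included. First, Lemma~\ref{lem:weights} uses at most $(A/\beta)^a\sigma M$ operations. Second, Lemma~\ref{lem:partition} with $\eta=\beta$ reduces $s$ atoms to at most $(A/\beta)^a$ atoms in at most $(A/\beta)^as$ operations.

Put
\[
\Lambda(\alpha)=2^{20}a\,\alpha^{-2}\log_2(A/\alpha),
\]
and note that $\Lambda(\alpha/2)\le8\Lambda(\alpha)$. We prove the following claim by induction on $n$, for all $\alpha\in(0,1]$ at once. The theorem follows by taking the least admissible $M$.

\smallskip
\noindent\emph{Claim. If $M\ge n\Lambda(\alpha)$ is a power of $4$, there is a strategy with $M$ rounds and batches of size at most $2r(\alpha/16)$ that keeps every regret at most $\alpha$. In version (1) it uses at most $4(16A/\alpha)^a\sigma M$ operations.}
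\smallskip

For $n=0$ there is nothing to do. Let $n\ge1$, and put $\beta=\alpha/16$ and $b=A/\beta\ge32$. Choose powers of $4$, called $T$ and $L$, and a number $\epsilon$ by
\[
\frac1\beta\le T<\frac4\beta,\qquad b^{6a}\le L<4b^{6a},\qquad\epsilon=\frac1{8T^2L}.
\]

\emph{The strategy.} Start with $G=\emptyset$ and play $T$ phases of length $M/T$. In each phase play two tracks together, as in Lemma~\ref{lem:rules}(1).
\begin{itemize}
\item The \emph{fast track} plays Lemma~\ref{lem:weights} on all of $I$, with parameters $\beta$ and $\epsilon$.
\item The \emph{slow track} is idle if $G=\emptyset$. Otherwise it divides the phase into $M'=M/(TL)$ blocks of $L$ rounds, and runs the strategy of the Claim on $G$, with parameter $\alpha/2$ and length $M'$. When that strategy names a batch $B'$, the next block is spent keeping the regret of every index of $B'$ at most $2\beta$, by the last statement of Lemma~\ref{lem:weights}. The average reply of the block is then returned to the recursive strategy as its reply. In version (1) this average is first compressed to a $\beta$-close measure by Lemma~\ref{lem:partition}.
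\end{itemize}
At the end of the phase, add the exceptional set $Y$ of the fast track to $G$. Each track names at most $r(\beta)$ indices per round, so the batches have the claimed size.

\emph{The tracks are long enough.} We have $1/\epsilon\le512\beta^{-2}b^{6a}\le b^{10a}$ and $\log_2b\le5\log_2(A/\alpha)$. Hence
\[
T\cdot16n\beta^{-1}\log_2(1/\epsilon)\le3200\,an\beta^{-2}\log_2(A/\alpha)\le n\Lambda(\alpha)\le M,
\]
so the fast track is well defined. At all times $|G|\le T\epsilon n<n$, and
\[
|G|\,\Lambda(\alpha/2)\le8T\epsilon n\Lambda(\alpha)\le\frac M{TL}=M'.
\]
If $G\ne\emptyset$, this shows that $M'\geq1$. So $M'$ is a power of $4$, and the induction hypothesis applies to $G$. Finally, a batch $B'$ of the recursive strategy has size at most $2r(\beta/2)\le2(2b)^a\le b^{2a}$. Thus $16|B'|^2/\beta\le b^{6a}\le L$, as Lemma~\ref{lem:weights} requires.

\emph{The regret.} Fix an index $i$ and a phase. If $i\in G$ at the start of the phase, Lemma~\ref{lem:rules}(3) bounds its regret in the phase by $\alpha/2+2\beta+2\beta=12\beta$. If $i$ is still outside $G$ at the end of the phase, the fast track bounds this regret by $2\beta$. There is at most one other phase, namely the one in which $i$ enters $G$. By Lemma~\ref{lem:rules}(2),
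\[
\rho(i)\le12\beta+\frac1T\le13\beta<\alpha .
\]

\emph{The operations in version (1).} The fast track, the blocks and the compressions each cost at most $b^a\sigma M$ in total. There are at most $T$ recursive calls. Each has $M'$ rounds and receives replies with at most $b^a$ atoms. By induction their total cost is at most
\[
T\cdot4(2b)^a\cdot b^a\cdot\frac M{TL}\le M.
\]
The sum is at most $4b^a\sigma M$, which proves the Claim.
\end{proof}

Several ingredients of this section have earlier sources. Tancer \cite{Tan} combined the expansion of finite projective planes with a selection lemma to force many convex sets through one point. Version (1) of Lemma~\ref{lem:step} is an algorithmic, bounded-degree relative of his argument. Expanders were used to derandomize geometric optimization in \cite{AM,KS}. The counting of low-rank sign matrices in version (2) follows \cite{AFR,SAJ}. Doubling weights and accumulating exceptional constraints are the ideas behind Clarkson's iterative and recursive algorithms \cite{Cla95}. What we add is the net game, which lets these ideas act without any net of the constraints, and the recursion on two clocks, which makes the bound linear.

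\section{A Deterministic Clarkson-type Algorithm for \texorpdfstring{$S$}{S}-convex Optimization}\label{sec:alg}

We now let the oracle be the opponent. The Helly number enters through the existence of centerpoints in $S$. This is known (see \cite{BO}), and we recall the short argument in the form that we need.

\begin{lemma}\label{lem:center}
Let $\nu$ be a measure with all atoms in $S$, and put
\[
\Pi(\nu)=\bigcap\bigl\{\conv(\supp\nu\setminus U):U\text{ a halfspace with }\nu(U)<1/h\bigr\}.
\]
Then $\Pi(\nu)$ is a polytope contained in $\conv(\supp\nu)$, and it meets $S$. Every halfspace that meets $\Pi(\nu)$ has $\nu$-measure at least $1/h$.
\end{lemma}

\begin{proof}
Only finitely many distinct polytopes occur in the intersection, and $U=\emptyset$ gives $\conv(\supp\nu)$. Any $h$ of the halfspaces have total measure less than $1$. So any $h$ of the polytopes share an atom, which lies in $S$. Since $h(S)\le h$, all of them share a point of $S$. The last statement holds because $\conv(\supp\nu\setminus U)$ is disjoint from $U$.
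\end{proof}

\begin{lemma}\label{lem:inside}
Suppose that the replies in a play are single points $p_j\in S$, and that $\nu$ is supported on these points and is $\frac1{4h}$-close to $\bar\mu$. If $\rho(i)\le\frac1{2h}$, then
\[
\Pi(\nu)\subseteq\conv\{p_j:i\in B_j\}.
\]
\end{lemma}

\begin{proof}
Otherwise some halfspace $U$ meets $\Pi(\nu)$ and contains no $p_j$ with $i\in B_j$. Then $\rho(i)\ge\bar\mu(U)\ge\nu(U)-\frac1{4h}\ge\frac3{4h}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helly}]
Play the strategy of Theorem~\ref{thm:game} on $I=[m]$ with $\alpha=\frac1{2h}$, and send each batch $B_j$ to the oracle. If the oracle reports that $S_{B_j}$ is empty, stop. Otherwise use its answer $p_j\in S_{B_j}$ as the reply.

At the end, take $\nu=\bar\mu$ in part (2). In part (1), let $\nu$ be the compression of $\bar\mu$ given by Lemma~\ref{lem:partition} with $\eta=\frac1{4h}$. Output $\Pi=\Pi(\nu)$. It meets $S$ by Lemma~\ref{lem:center}. By Lemma~\ref{lem:inside} and convexity it lies in every $C_i$.

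In part (1) the measure $\nu$ has $h^{O(1)}$ atoms. Halfspaces cut out $h^{O(1)}$ subsets of them, so inequalities for $\Pi$ are found in $h^{O(1)}$ operations. The remaining bounds are those of Theorem~\ref{thm:game} with $\sigma=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt} and Corollary~\ref{cor:mip}]
An optimization oracle is a witness oracle, so we run the same algorithm. If it meets an infeasible subsystem, the program is infeasible. Otherwise output the $\prec$-largest answer $p^*$.

To see that this is correct, take $z\in\Pi\cap S$, which is feasible for the whole program. The set $\{x:x\preceq p^*\}$ is convex and contains all the answers. It therefore contains $\Pi$, and $z\preceq p^*$. On the other hand, $p^*$ is the least point of a subsystem, so $p^*\preceq x$ for every feasible $x$. Thus $p^*=z$, and this is the least feasible point.

For fixed $d$ and $h$ the batches have bounded size. We simulate a call on $B$ by calls on all subsets of $B$ with at most $h$ elements. If one of these is infeasible, so is $B$. Otherwise let $p$ be the largest answer. Any $h$ of the convex sets $C_i\cap\{x:x\preceq p\}$, $i\in B$, have a common point in $S$, and hence all of them do. As above, that point is $p$, and it is the least point of $S_B$.

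Corollary~\ref{cor:mip} is the case $S=K\cap(\Z^{d-k}\times\R^k)$ and $C_i=\{x:f_i(x)\le0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scenario}]
Take $\beta=\min\{\epsilon,\frac1{2h}\}$, and let $M$ be the least power of $4$ with $M\ge2m$. Let $\mathcal B$ consist of the batches in version (2) of Lemma~\ref{lem:step}, with unit weights. Reply to each $B_j$ with a point of $S_{B_j}$. By Lemmas~\ref{lem:center} and \ref{lem:inside}, some point of $\Pi(\bar\mu)\cap S$ lies in $C_i$ for all $i\notin X$, and $|X|\le\epsilon m$.
\end{proof}

The algorithm of Theorem~\ref{thm:helly} sees only the answers of the oracle. We may therefore apply it to sets $C_i$ that depend on the unknown optimal value.

\begin{coro}\label{cor:more}
Let $f_0,\dots,f_m$ be functions on $\R^d$ with convex sublevel sets. The following hold with the oracle sizes and bounds of Theorem~\ref{thm:helly}.
\begin{enumerate}
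\item Suppose that $J=\inf\{f_0(x):x\in S,\ f_1(x)\le0,\dots,f_m(x)\le0\}$ is finite, and that the oracle is accurate only to within $\tau\ge0$. That is, on input $B$ it returns $p\in S$ with $f_0(p)\le J+\tau$ and $f_i(p)\le\tau$ for $i\in B$. Then $\Pi$ meets $S$, and every point of $\Pi$ satisfies $f_0\le J+\tau$ and $f_i\le\tau$ for all $i\in[m]$.
\item Suppose that on input $B$ the oracle returns any minimizer over $S$ of $\max_{i\in B}f_i$, or any point of $S$ if $B=\emptyset$. Then $\Pi$ meets $S$, and every point of $\Pi\cap S$ minimizes $\max_{i\in[m]}f_i$ over $S$.
\end{enumerate}
\end{coro}

\begin{proof}
For (1) take $C_i=\{f_i\le\tau\}\cap\{f_0\le J+\tau\}$. For (2) take $C_i=\{f_i\le J'\}$, where $J'=\inf_{x\in S}\max_{i\in[m]}f_i(x)$. In both cases the oracle is a witness oracle for the sets $C_i$.
\end{proof}

Part (1) says that the error of the subsystem solver does not accumulate at all. Part (2) gives deterministic linear time for quasiconvex programming \cite{ABE,Epp} in fixed dimension.

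As a concrete case, consider $m$ convex $n$-gons in the plane, stored in arrays. Chan \cite{Chan98} decides whether they have a common point in deterministic time $O(m\log n\cdot\min\{\log m,\log\log n\})$. His algorithm solves subproblems with boundedly many polygons in time $O(\log n)$. Using it as the oracle in Theorem~\ref{thm:opt} gives deterministic time $O(m\log n)$.

\section{Concluding Remarks}

The linear bound is optimal for oracles of bounded size, since each constraint must be shown to the oracle at least once. Adaptivity and the use of witnesses are necessary as well. Let $h=h(S)\le r\le m$, and take $h$ convex sets with no common point in $S$, any $h-1$ of which have one. Hide them among $m-h$ copies of $\R^d$. Unless some query contains all $h$ of them, every answer is also a legal answer for the family in which all the sets are $\R^d$. So a deterministic algorithm that fixes its queries in advance, or that learns only whether $S_B$ is empty, needs at least $\binom mh/\binom rh$ calls. If $h(S)=\infty$, the same construction shows that no witness oracle of bounded size can decide feasibility.

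Our results have limitations. The constants are large. Clarkson's algorithm spends most of its operations on violation tests, which may be cheaper than the subsystem solutions that we use throughout. We also use the coordinates of the answers, so we do not obtain a linear bound for abstract LP-type problems or violator spaces. Finally, part (2) of Theorem~\ref{thm:opt} bounds only the number and size of the calls. It would be interesting to carry out version (2) of Lemma~\ref{lem:step} in time polynomial in $d$.

\end{document}
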